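\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PB}{P_{\textnormal{B-exp}}(a)}
\newcommand{\PV}{P_{\textnormal{vMF-exp}}(a)}

\title{Comparing von Mises-Fisher and Boltzmann Exploration\\ with a Short Proof using Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Bendada et al.\ (2025) on von Mises-Fisher exploration (vMF-exp) and Boltzmann exploration (B-exp): when an action competes with $n$ others, embedded uniformly at random on a hypersphere, the ratio of its selection probabilities under the two policies tends to one. The original proof uses the central limit theorem, the delta method, extreme value theory, and a separate argument for the circle. We use exchangeability and the inequalities of Jensen and Taylor, and treat all dimensions together. We recover the convergence rate of vMF-exp and improve that of B-exp, in both cases with explicit bounds valid for every $n$. One further computation gives the complete leading correction for vMF-exp, including a term that the original work left open.
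\end{abstract}

\section{Introduction}

A reinforcement learning agent with millions of actions needs a cheap way to explore them. Consider a recommender system that represents its current state and each of its songs by a unit vector. Boltzmann exploration (B-exp) draws a song from a softmax of inner products with the state, and so must score the entire catalog. \citet{bendada2025} proposed von Mises-Fisher exploration (vMF-exp), which perturbs the state at random and returns the nearest song, at the cost of one nearest neighbor query.

Their main theorem justifies this substitution. For independent uniform embeddings, the two policies select a given action with asymptotically equivalent probabilities. Its proof occupies four appendices and is, to our knowledge, the only one available. Later work of \citet{bendada2026} makes a similar comparison, but for a different sampler.

In this paper, we derive the theorem from a simple principle: a rule that treats $m$ i.i.d.\ candidates symmetrically picks each with probability $1/m$. We make three contributions.
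\begin{itemize}
\item We prove the theorem and both of its convergence rates by a self-contained argument of about one page, which covers every dimension $d\geq2$.
\item The same argument gives explicit bounds at every catalog size. For B-exp, it lowers the error from $o(n^{-3/2})$ to $\bigO(n^{-2})$.
\item We recover the high-dimensional correction of \citet{bendada2025} without extreme value theory, and complete it with a second term of the same order in $n$.
\end{itemize}

Section~\ref{sec:prelim} states the problem and reviews earlier arguments. Section~\ref{sec:idea} explains our approach, Section~\ref{sec:results} gives the results, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Formulation}
\label{sec:problem}

\paragraph{Notation} Let $d\geq2$, $n\geq1$, and $\kappa\geq0$. Let $\sigma$ be the uniform probability measure on the unit hypersphere $\Sph\subset\mathbb{R}^d$, and fix a state $V\in\Sph$. With respect to $\sigma$, the vMF distribution has density
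\begin{equation}
g(x)=\frac{e^{\kappa\ip{V}{x}}}{\int e^{\kappa\ip{V}{y}}\dd\sigma(y)}.
\end{equation}
In the notation of \citet{bendada2025}, $g(x)=f_{\text{vMF}}(x\mid V,\kappa)\,\mathcal{A}(\Sph)$, where $\mathcal{A}$ is surface area.

Let $X_1,X_2,\ldots$ be i.i.d.\ with law $\sigma$. An action $a$ with fixed embedding $A\in\Sph$ competes with $n$ actions embedded at $X_1,\ldots,X_n$. B-exp chooses an action with probability proportional to the value of $g$ at its embedding. vMF-exp draws an independent vector $\tilde V$ with density $g$ and chooses the action nearest to $\tilde V$. Averaged over the $X_i$, the probabilities of choosing $a$ are
\begin{align}
\PB&=\E\left[\frac{g(A)}{g(A)+\sum_{i=1}^n g(X_i)}\right],\\
\PV&=\mathbb{P}\Big(\ip{\tilde V}{A}\geq\ip{\tilde V}{X_i}\text{ for all }i\leq n\Big).
\end{align}
We leave their dependence on $n,d,V,\kappa$ implicit, and write $P_0(a)=g(A)/n$.

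\paragraph{Objective} We want to prove Propositions 4.1--4.3 of \citet{bendada2025}, which are their main theorem and its two quantitative forms:
\begin{itemize}
\item Equivalence (\textbf{R1}): $\PB/\PV\to1$ as $n\to\infty$.
\item Rate for B-exp (\textbf{R2}): $\PB-P_0(a)=o(n^{-3/2})$.
\item Rate for vMF-exp (\textbf{R3}): $\PV-P_0(a)$ is $\bigO(n^{-2})$ if $d=2$, and $\bigO(n^{-1-2/(d-1)})$ if $d>2$.
\end{itemize}

\subsection{Limitations of Existing Arguments}

\paragraph{The Original Proof} \citet{bendada2025} obtain \textbf{R2} from the central limit theorem and the delta method. For \textbf{R3}, they expand $g$ over the random Voronoi cell of $A$. They handle $d=2$ with order statistics. For $d>2$, five lemmas and a corollary determine the expected area and first moment of the cell, by way of the Fisher--Tippett--Gnedenko theorem. Both limit theorems give convergence in distribution, so passing to expectations also requires uniform integrability. We keep two of their ideas, symmetry about $A$ and Taylor expansion at $A$, but use none of their lemmas.

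\paragraph{Measures of Voronoi Cells} In Euclidean space, \citet{devroye2017} write the expected measure of a cell as an integral of empty-ball probabilities, and observe that moving a small ball to the center of the cell barely changes its measure. \citet[Lemma~2]{sharpnack2019} extends their limit to queries and sites with different densities; see also \citet{lin2023}. This is the closest earlier approach, and we borrow its starting point. These limits use Lebesgue differentiation, hold at almost every point, and do not give \textbf{R3}. For matching estimators, \citet{abadie2006} and \citet{viel2025} obtain second-order bias expansions by averaging over the direction of the nearest neighbor, as we will. Their results concern integrated biases on Euclidean domains.

\paragraph{Importance Resampling} As a function of $A$, $(n+1)\PB$ is the density of the output of sampling-importance resampling with $n+1$ proposals. A relative error of order $1/n$ is known in that setting \citep{skare2003}. We therefore claim no novelty for this order, but give a direct proof that needs no expansion or variance estimate.

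\section{From Voronoi Cells to a Single Neighbor}
\label{sec:idea}

\subsection{Replacing the Fixed Action}

For both policies, we compare $A$ with one more uniform embedding $X_{n+1}$.
\begin{itemize}
\item Under B-exp, an action at $X_{n+1}$ in place of $A$ would be chosen with probability exactly $1/(n+1)$. This replacement changes only one of the $n+1$ terms of the softmax denominator.
\item Under vMF-exp, a query $x$ selects $a$ when the cap centered at $x$ and reaching $A$ contains no competitor. The cap centered at $A$ and reaching $x$ has exactly the same measure, so $x$ and $A$ can trade roles.
\end{itemize}
Let $Y$ be the point of $X_1,\ldots,X_{n+1}$ nearest to $A$. The second observation gives (Lemma~\ref{lem:swap})
\begin{equation}
\label{eq:swap}
(n+1)\PV=\E[g(Y)].
\end{equation}
This is a finite, spherical analogue of the inversion formula of Palm theory \citep[Chapter~9]{last2017}. Lemmas C.1--C.3 of \citet{bendada2025} amount to the same identity with an affine function in place of $g$. Applying it to $g$ itself, before any expansion, removes the Voronoi cell from the problem.

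\subsection{Consequences}

\paragraph{R1 and R2} The first observation gives $(n+1)\PB=g(A)+\bigO(1/n)$, and hence \textbf{R2}. Since $Y\to A$, Equation~\eqref{eq:swap} shows that $(n+1)\PV$ also tends to $g(A)$, and \textbf{R1} follows.

\paragraph{R3} The law of $Y$ is symmetric about $A$, so $\E[g(Y)]-g(A)$ is controlled by the mean squared angle between $Y$ and $A$. By exchangeability, the cap centered at $A$ and reaching $Y$ has mean measure $1/(n+2)$. Jensen's inequality turns this into \textbf{R3}.

\section{Theoretical Comparison of the Two Policies}
\label{sec:results}

\subsection{Setting and Assumptions}

We assume only the setting of Section~\ref{sec:problem}, which is that of \citet[Section~4.1]{bendada2025}. Constants in $\bigO(\cdot)$ depend at most on $d$ and $\kappa$, so all estimates are uniform in $V$ and $A$. We set
\begin{equation}
\alpha=\min\Big\{1,\frac{2}{d-1}\Big\}.
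\end{equation}

\subsection{Results}

We begin with the main theorem, \textbf{R1}.

\begin{proposition}
\label{prop:main}
For all $d\geq2$ and $\kappa\geq0$, as $n\to\infty$,
\begin{equation}
\frac{\PB}{\PV}=1+\bigO(n^{-\alpha})\longrightarrow1.
\end{equation}
\end{proposition}

It follows from the next two propositions, which compare each policy with $g(A)/(n+1)$. Since $g(A)/(n+1)=P_0(a)+\bigO(n^{-2})$, they also give \textbf{R2} and both cases of \textbf{R3}.

\begin{proposition}
\label{prop:B}
For every $n\geq1$,
\begin{equation}
\label{eq:B}
\left|\frac{(n+1)\PB}{g(A)}-1\right|\leq\frac{e^{2\kappa}}{n}.
\end{equation}
In particular, $\PB=P_0(a)+\bigO(n^{-2})$.
\end{proposition}

\begin{proposition}
\label{prop:V}
For every $n\geq1$,
\begin{equation}
\label{eq:V}
\left|\frac{(n+1)\PV}{g(A)}-1\right|\leq\frac{\pi^2\kappa(\kappa+1)e^{2\kappa}}{2(n+2)^{\alpha}}.
\end{equation}
In particular, $\PV=P_0(a)+\bigO(n^{-1-\alpha})$.
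\end{proposition}

\subsection{Discussion}

\paragraph{High Dimension} The exponent $\alpha$ is small when $d$ is large, so the next term of the expansion matters. With $\Gamma$ and $\mathrm{B}$ the Gamma and Beta functions, put
\begin{equation}
s=\ip{V}{A},\qquad
\delta_n=\frac12\,\Gamma\Big(\frac{d+1}{d-1}\Big)\left(\frac{(d-1)\,\mathrm{B}(\frac12,\frac{d-1}{2})}{n}\right)^{\frac{2}{d-1}}.
\end{equation}
For $d\geq3$, Proposition 4.4 of \citet{bendada2025} approximates $\PV$ by $P_1(a)=P_0(a)(1-\kappa s\delta_n)$, with a stated error of $\bigO(n^{-2/(d-1)})$. Our Proposition~\ref{prop:V} already implies this, with the smaller error $\bigO(n^{-1-2/(d-1)})$, because $P_1(a)-P_0(a)$ is at most of that order. Keeping one more Taylor term explains the constant in $\delta_n$ and gives the whole correction.

\begin{proposition}
\label{prop:next}
For $d\geq3$,
\begin{equation}
\frac{(n+1)\PV}{g(A)}=1+\left(\frac{\kappa^2(1-s^2)}{d-1}-\kappa s\right)\delta_n+\bigO\big(n^{-4/(d-1)}\big).
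\end{equation}
\end{proposition}

The term in $\kappa^2$ is the second-order contribution that \citet{bendada2025} left for future work. It decays in $n$ at the same rate as the term they retain. For $d\geq4$, the expansion also shows that the exponent in \textbf{R3} is exact whenever the coefficient of $\delta_n$ is nonzero.

\paragraph{Limitations and Future Work} Like the original theorem, our results assume exact nearest neighbor search and concern probabilities averaged over the catalog. They do not compare the policies on one fixed catalog. The factor $e^{2\kappa}$ is crude, and the bound \eqref{eq:V} is informative only for very large $n$ when $\kappa$ or $d$ is large. Finally, Equation~\eqref{eq:swap} relies on caps of equal radius having equal probability, so clustered embeddings would need a further argument.

\section{Conclusion}
\label{sec:conclusion}

The equivalence of vMF-exp and B-exp follows from comparing the fixed action with an exchangeable one. For B-exp, this changes one term of a sum. For vMF-exp, it replaces an integral over a random cell by the value of the density at one nearest neighbor. Elementary inequalities then give the convergence rates in every dimension.

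\appendix
\section*{Appendix}

Appendices~\ref{app:B} and~\ref{app:V} treat the two policies, and Appendix~\ref{app:main} combines them. Appendix~\ref{app:next} proves the additional Proposition~\ref{prop:next}, on which nothing else depends.

\section{Behavior of Boltzmann Exploration (Proof of Proposition~\ref{prop:B})}
\label{app:B}

\begin{proof}
Let $S=\sum_{i=1}^n g(X_i)$ and $h(x)=\E[1/(g(x)+S)]$, so that $\PB=g(A)h(A)$. By exchangeability,
\begin{equation}
\int h\,g\dd\sigma=\E\left[\frac{g(X_{n+1})}{g(X_1)+\cdots+g(X_{n+1})}\right]=\frac1{n+1}.
\end{equation}
Put $\rho=1+e^{2\kappa}/n$. Since $g(x)\leq e^{2\kappa}g(X_i)$ for every $i$, we have $S\leq g(x)+S\leq\rho S$ for every $x$. Hence $h(x)/\rho\leq h(A)\leq\rho\,h(x)$. Integrating in $x$ against the probability measure $g\dd\sigma$ gives $1/\rho\leq(n+1)h(A)\leq\rho$, which implies \eqref{eq:B}.
\end{proof}

\section{Behavior of vMF Exploration in $d\geq2$ Dimensions (Proof of Proposition~\ref{prop:V})}
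\label{app:V}

\subsection{Intermediary Lemmas}

In spherical coordinates, a cap of angular radius $\theta\in[0,\pi]$, whatever its center, has $\sigma$-measure
\begin{equation}
\label{eq:F}
F(\theta)=\frac1b\int_0^\theta\sin^{d-2}t\dd t,\qquad b=\int_0^\pi\sin^{d-2}t\dd t.
\end{equation}
As $F$ is continuous, ties between distances have probability zero. Recall that $Y$ is the point of $X_1,\ldots,X_{n+1}$ nearest to $A$, and let $\Theta$ be the angle between $Y$ and $A$.

\begin{lemma}
\label{lem:swap}
We have $(n+1)\PV=\E[g(Y)]$.
\end{lemma}

\begin{proof}
For $x$ at angle $\theta$ from $A$, let $q(x)=(1-F(\theta))^n$. This is the probability that $X_1,\ldots,X_n$ all avoid a given cap of radius $\theta$. Centering the cap at $x$, we see that $q(x)$ is the probability that vMF-exp selects $a$ given $\tilde V=x$. Centering it at $A$, we see that $q(x)$ is the probability that $Y=X_{n+1}$ given $X_{n+1}=x$. Therefore
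\[
\PV=\int g\,q\dd\sigma=\E\big[g(Y)\mathbf{1}_{\{Y=X_{n+1}\}}\big]=\frac{\E[g(Y)]}{n+1},
\]
where the last step uses the exchangeability of $X_1,\ldots,X_{n+1}$.
\end{proof}

The second lemma is a moment bound of a standard kind \citep[see, e.g.,][]{portier2023}, with a short proof on the sphere.

\begin{lemma}
\label{lem:angle}
We have $\E[\Theta^2]\leq\pi^2(n+2)^{-\alpha}$.
\end{lemma}

\begin{proof}
By concavity, $\sin(\lambda t)\geq\lambda\sin t$ for $\lambda\in[0,1]$ and $t\in[0,\pi]$. Taking $\lambda=\theta/\pi$ gives
\begin{equation}
\label{eq:cap}
F(\theta)=\frac{\lambda}{b}\int_0^\pi\sin^{d-2}(\lambda t)\dd t\geq(\theta/\pi)^{d-1}.
\end{equation}
Thus $\Theta^2\leq\pi^2F(\Theta)^{2/(d-1)}\leq\pi^2F(\Theta)^\alpha$. Now $\E[F(\Theta)]$ is the probability that $X_{n+2}$ is nearer to $A$ than all of $X_1,\ldots,X_{n+1}$, which is $1/(n+2)$ by exchangeability. Since $\alpha\leq1$, Jensen's inequality gives $\E[F(\Theta)^\alpha]\leq(n+2)^{-\alpha}$.
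\end{proof}

\subsection{Proof of Proposition~\ref{prop:V}}

\begin{proof}
Write $Y=A\cos\Theta+W\sin\Theta$, where $W$ is a unit vector orthogonal to $A$. For $t\in\mathbb{R}$, set
\[
u(t)=\kappa\ip{V}{A\cos t+W\sin t},\qquad \varphi(t)=e^{u(t)-u(0)},
\]
so that $\varphi(0)=1$ and $\varphi(\Theta)=g(Y)/g(A)$. Every orthogonal map fixing $A$ preserves the law of $Y$. The map $x\mapsto2\ip{x}{A}A-x$ fixes $A$ and sends $W$ to $-W$, so $\varphi(\Theta)$ and $\varphi(-\Theta)$ have the same law. By Lemma~\ref{lem:swap},
\begin{equation}
\label{eq:second}
\frac{(n+1)\PV}{g(A)}-1=\frac12\,\E\big[\varphi(\Theta)+\varphi(-\Theta)-2\varphi(0)\big].
\end{equation}
Since $|u|$, $|u'|$, and $|u''|$ are at most $\kappa$, we have $|\varphi''|=|(u')^2+u''|\,\varphi\leq\kappa(\kappa+1)e^{2\kappa}$. By Taylor's inequality, the expression in brackets is at most $\kappa(\kappa+1)e^{2\kappa}\,\Theta^2$ in absolute value. Lemma~\ref{lem:angle} now gives \eqref{eq:V}.
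\end{proof}

\section{Equivalence of B-exp and vMF-exp (Proof of Proposition~\ref{prop:main})}
\label{app:main}

\begin{proof}
By \eqref{eq:B} and \eqref{eq:V}, both $(n+1)\PB/g(A)$ and $(n+1)\PV/g(A)$ equal $1+\bigO(n^{-\alpha})$. So does their quotient.
\end{proof}

The limit alone needs only Appendix~\ref{app:B} and Lemma~\ref{lem:swap}. Indeed, $\mathbb{P}(\Theta>\varepsilon)=(1-F(\varepsilon))^{n+1}\to0$ for each $\varepsilon\in(0,\pi]$, and $g$ is bounded and continuous, so $\E[g(Y)]\to g(A)>0$.

\section{Leading Correction in $d\geq3$ Dimensions (Proof of Proposition~\ref{prop:next})}
\label{app:next}

\begin{proof}
We keep the notation of Appendix~\ref{app:V}. Here $\alpha=2/(d-1)\leq1$ and $b=\mathrm{B}(\frac12,\frac{d-1}2)$.

The fourth derivative of $\varphi$ is bounded in terms of $\kappa$ alone. The expression in brackets in \eqref{eq:second} is therefore $\varphi''(0)\Theta^2+\bigO(\Theta^4)$, where $\varphi''(0)=\kappa^2\ip{V}{W}^2-\kappa s$. By invariance under orthogonal maps fixing $A$, the conditional law of $W$ given $\Theta$ is uniform on the unit sphere of $A^\perp$. This space has dimension $d-1$, and the projection of $V$ on it has squared norm $1-s^2$, so $\E[\ip{V}{W}^2\mid\Theta]=(1-s^2)/(d-1)$. Hence
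\begin{equation}
\label{eq:moments}
\frac{(n+1)\PV}{g(A)}-1=\left(\frac{\kappa^2(1-s^2)}{d-1}-\kappa s\right)\frac{\E[\Theta^2]}2+\bigO\big(\E[\Theta^4]\big).
\end{equation}

The variable $U=F(\Theta)$ is the minimum of $n+1$ independent uniform variables on $[0,1]$. For fixed $p>0$, the Beta integral and Stirling's formula give
\[
\E[U^p]=(n+1)\int_0^1t^p(1-t)^n\dd t=\frac{\Gamma(1+p)\,\Gamma(n+2)}{\Gamma(n+2+p)}=\frac{\Gamma(1+p)}{n^p}\big(1+\bigO(1/n)\big).
\]
By \eqref{eq:cap}, $\E[\Theta^4]\leq\pi^4\,\E[U^{2\alpha}]=\bigO(n^{-2\alpha})$. Next, \eqref{eq:F} gives $(d-1)bF(\theta)=\theta^{d-1}(1+\bigO(\theta^2))$ as $\theta\to0$. Thus $\theta^2=((d-1)bF(\theta))^\alpha+\bigO(\theta^4)$ near $0$, and hence on all of $[0,\pi]$ by boundedness. Taking expectations,
\[
\E[\Theta^2]=\big((d-1)b\big)^\alpha\,\E[U^\alpha]+\bigO(n^{-2\alpha})=2\delta_n+\bigO(n^{-2\alpha}),
\]
where we used $1+\alpha\geq2\alpha$. Substituting both moments in \eqref{eq:moments} completes the proof.
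\end{proof}

\end{document}
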